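# Variance estimation under boundedness with unknown infinitely divisible noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Given one observation for each of $n$ bounded means, the noise variance can be estimated at the square error rate $(\log\log n/\log n)^2$ when the noise is Gaussian. It cannot be estimated consistently when the noise is only known to be subgaussian. This article shows that the noise law can nevertheless be left unspecified within large nonparametric classes of infinitely divisible laws. Over the laws with completely monotone jumps and bounded fourth moment, which include normal, Laplace, logistic, gamma, lognormal and Student noise, the sharp minimax rate is $(\log n)^{-3/2}$. Over the laws with arbitrary bounded jumps, it is exactly the Gaussian rate. Sharp rates are also obtained for light-tailed jumps, for estimating the distribution of the means, and, when the noise has a Gaussian component, for the regret of denoising. The upper bounds come from recovering complex zeros of the moment generating function of the means.

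## 1 Introduction

Suppose we observe

$$X_j=\mu_j+\xi_j,\qquad \xi_j\overset{iid}{\sim}P,\qquad 1\le j\le n, \tag{1}$$

where $\|\mu\|_\infty\le1$ and $P$ has mean zero and variance $\sigma^2(P)$. Kotekal [8] proved that the minimax square error for the variance is of order $(\log\log n/\log n)^2$ when $P$ is Gaussian. The estimator there uses the vanishing of all higher cumulants of the noise. Section 4 of [8] shows that some information about $P$ is indispensable, since a bounded summand of an unknown noise can be moved into the means.

The usual justification for Gaussian noise is that an error is a sum of many independent, individually negligible contributions. Without a Lindeberg condition, this argument yields only infinite divisibility. Can the variance be estimated if $P$ is known to be infinitely divisible, but none of its higher cumulants is known?

Some restriction is needed. An exponential variable is the independent sum of its fractional part, which is bounded, and its integer part, which is geometric and hence infinitely divisible. We show that it suffices to restrict either the shape or the tail of the jumps.

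A centered infinitely divisible law with finite variance has the Kolmogorov representation

$$\psi_P(z):=\log Ee^{z\xi}=\int\frac{e^{zx}-1-zx}{x^2}\,K(dx),\qquad z\in i\mathbb R, \tag{2}$$

where $K$ is a positive measure of total mass $\sigma^2(P)$. The Gaussian component has variance $K(\{0\})$, and the Lévy measure is $x^{-2}K(dx)$ on $x\ne0$. Fix $L\ge4$ and consider the following classes of such laws.

- **Completely monotone jumps.** The class $\mathcal M$ consists of the laws with $E\xi^4\le L$ whose Lévy measure has a density that is a completely monotone function of $|x|$ on each half-line [9, 18].
- **Light-tailed jumps.** For $1\le\alpha<\infty$, the class $\mathcal I_\alpha$ consists of the laws with $\int e^{|x|^\alpha}K(dx)\le L$. The class $\mathcal I_\infty$ consists of those for which $K$ is supported on $[-1,1]$ and has mass at most $L$.

Subject to centering and the moment bound, $\mathcal M$ contains every extended generalized gamma convolution [1]. Examples are the normal, Laplace, logistic, Gumbel, gamma, inverse Gaussian, lognormal and Student laws, and all linear combinations of independent variables with these laws. The class $\mathcal I_\infty$ contains Gaussian, Poisson and mixed Poisson–Gaussian noise. Notation is collected in Appendix D.

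### 1.1 Related work

The closest work is [8]. Earlier, Matias [13] obtained the upper bound $1/\log n$ for Gaussian noise and a bounded signal. Butucea and Matias [2] found sharp rates for a noise law known up to scale, and Butucea, Matias and Pouet [3] treated stable noise of unknown index. Both articles assume a lower bound on the Fourier transform of the signal, which boundedness does not provide. Schwarz and Van Bellegem [19] identify a Gaussian variance from a support restriction. Wu and Yang [20] and Nguyen, Le, Bariletto and Ho [17] give rates for the mixing distribution and the variance of Gaussian mixtures. In all of these works, the noise belongs to a known parametric family.

Results for a nonparametric noise law rely on additional structure. Delaigle and Hall [5] assume symmetric noise and a sufficiently asymmetric signal. Gassiat, Le Corff and Lehéricy [6] need a multivariate signal with dependent components. Meister [14] treats compactly supported signals by analytic continuation, but requires the characteristic function of the noise to be known near the origin. To our knowledge, no rate was available for an arbitrary bounded univariate signal, without replicates, over nonparametric noise classes such as those above.

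Several of our tools have precedents. Complex zeros are basic to the decomposition theory of distributions [12] and to blind image deconvolution [10]. They were used in [4] to study cumulants of bounded variables. Our fitting criterion is of the type used by Neumann and Reiß [16]. The lower bounds use Gaussian quadrature, as in [8, 20], and the signed Lévy measure of a Bernoulli law [11].

### 1.2 Main contribution

For each class $\mathcal P$ above, define

$$r=\begin{cases}(\log n)^{3/4}&\text{if }\mathcal P=\mathcal M,\\ (\log n)^{1-1/\alpha}&\text{if }\mathcal P=\mathcal I_\alpha,\ 1\le\alpha\le2,\\ (\log n/\log\log n)^{1-1/\alpha}&\text{if }\mathcal P=\mathcal I_\alpha,\ 2<\alpha\le\infty.\end{cases} \tag{3}$$

Let $G_\mu=\frac1n\sum_j\delta_{\mu_j}$, and let $W_1$ denote the Wasserstein distance. Theorems 1 and 2 establish

$$\inf_{\hat\sigma}\sup_{\|\mu\|_\infty\le1,\,P\in\mathcal P}E\big|\hat\sigma^2-\sigma^2(P)\big|^2\asymp\frac1{r^2},\qquad \inf_{\hat G}\sup_{\|\mu\|_\infty\le1,\,P\in\mathcal P}E\,W_1(\hat G,G_\mu)\asymp\frac1{\sqrt r}. \tag{4}$$

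Theorem 3 shows that the minimax regret for estimating the means is of order $r^{-2}$ when the noise has a Gaussian component of variance at least one.

**Remark 1.** Over $\mathcal M$, the two rates are $(\log n)^{-3/2}$ and $(\log n)^{-3/8}$. A single estimator thus handles skewed and polynomially tailed noise of unknown form. Its variance risk is smaller than the bound of [13] for noise known to be Gaussian.

**Remark 2.** Over $\mathcal I_\infty$, the variance rate is that of [8], so an arbitrary unknown distribution of bounded jumps costs only a constant factor. The iterated logarithm disappears at $\alpha=2$, and consistency is lost at $\alpha=1$.

**Remark 3.** The exponent $3/4$ has a heuristic explanation. The data determine the characteristic function with relative error $n^{-c}$ up to frequency $c\sqrt{\log n}$. For $P\in\mathcal M$, this function continues analytically to a half-plane. Seen from distance $R$ in that half-plane, the observed segment has harmonic measure about $\sqrt{\log n}/R$. The surviving accuracy is therefore $\exp(-c(\log n)^{3/2}/R)$. It must overcome the growth $e^{CR}$ of the signal's moment generating function, and the two balance at $R\asymp(\log n)^{3/4}$.

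## 2 A minimum distance estimator

Throughout, write $\ell=\log n$. For a law $G$ on $[-1,1]$, let $A_G(z)=\int e^{zx}G(dx)$ and $F_{G,P}=A_Ge^{\psi_P}$. The characteristic function of $G*P$ is $t\mapsto F_{G,P}(it)$.

### 2.1 A brief review of analytic structure

The function $A_G$ is entire, is positive on $\mathbb R$, and satisfies $|A_G(z)|\le e^{|z|}$. Hadamard's theorem gives

$$A_G(z)=e^{A_G'(0)z}\prod_\zeta(1-z/\zeta)e^{z/\zeta}, \tag{5}$$

where the product runs over the zeros with multiplicity. In particular, the variance of $G$ is $-\sum_\zeta\zeta^{-2}$.

If $P\in\mathcal I_\alpha$ with $\alpha>1$, then (2) defines an entire function. If $P\in\mathcal M$, Bernstein's theorem writes the Lévy density as a mixture of exponentials. Since $\int_0^\infty(e^{zx}-1-zx)e^{-x/u}dx=u^3z^2/(1-uz)$ for $u>0$, it follows that

$$\psi_P(z)=\int_{\mathbb R}\frac{z^2}{1-uz}\,\nu(du) \tag{6}$$

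for a positive measure $\nu$ of mass $\sigma^2(P)/2$. This expression is holomorphic on $\mathbb C\setminus\mathbb R$, even when $P$ has no exponential moment.

### 2.2 Identifying the noise from complex zeros

**Proposition 1.** *Let $G_0,G_1$ be supported on $[-1,1]$, and let $P_0,P_1\in\mathcal M\cup\bigcup_{\alpha>1}\mathcal I_\alpha$. If $G_0*P_0=G_1*P_1$, then $G_0=G_1$ and $P_0=P_1$.*

*Proof.* The identity $A_{G_0}e^{\psi_{P_0}}=A_{G_1}e^{\psi_{P_1}}$ extends from the imaginary axis to $\mathbb C\setminus\mathbb R$. This set contains all zeros of $A_{G_0}$ and $A_{G_1}$, so the zeros coincide with multiplicity. The means coincide because the noise is centered. Hence (5) gives $G_0=G_1$, and then $\psi_{P_0}=\psi_{P_1}$. □

A finite sample cannot reveal zeros that are far from the origin or, over $\mathcal M$, comparatively close to the real axis. The next result is the main technical step. It says that these hidden zeros affect $\psi_P$ about as much as a Gaussian of variance $1/r$ would.

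**Proposition 2.** *Let $\mathcal P$ be $\mathcal M$ or $\mathcal I_\alpha$ with $\alpha>1$, and let $n$ be sufficiently large. Suppose $G_0,G_1$ are supported on $[-1,1]$, $P_0,P_1\in\mathcal P$, and*

$$\sup_{|t|\le\sqrt\ell}\big|F_{G_0,P_0}'(it)-F_{G_1,P_1}'(it)\big|\le3n^{-1/3}. \tag{7}$$

*Put $\psi=\psi_{P_1}-\psi_{P_0}$. There is a function $\lambda$, holomorphic on $|z|\le c\sqrt r$, such that*

$$|\lambda(z)|\le C|z|^2/r,\qquad |\psi'(it)-\lambda'(it)|\le r^{-10} \tag{8}$$

*for all $|z|\le c\sqrt r$ and all real $|t|\le c\sqrt r$.*

### 2.3 Methodology

The statistic $\frac1n\sum_jX_je^{itX_j}$ is unbiased for $F'_{G_\mu,P}(it)$. Define

$$d(G,Q)=\sup_{|t|\le\sqrt\ell}\Big|\frac1n\sum_{j=1}^nX_je^{itX_j}-F'_{G,Q}(it)\Big|.$$

Let $(\hat G,\hat P)$ minimize $d$ to within $1/n$ over laws $G$ on $[-1,1]$ and $Q\in\mathcal P$, and set $\hat\sigma^2=\sigma^2(\hat P)$. A measurable choice exists because the functions $t\mapsto F'_{G,Q}(it)$ have a countable dense subset in $C[-\sqrt\ell,\sqrt\ell]$. We make no claim about computational efficiency.

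**Theorem 1.** *For each class $\mathcal P$ in (3), uniformly over $\|\mu\|_\infty\le1$ and $P\in\mathcal P$,*

$$E|\hat\sigma^2-\sigma^2(P)|^2\lesssim r^{-2},\qquad E\,W_1(\hat G,G_\mu)\lesssim r^{-1/2}.$$

Proposition 2 and Theorem 1 are proved in Appendix A.

## 3 Lower bound

Let $\mathcal P^+$ consist of the laws in $\mathcal P$ with $K(\{0\})\ge1$. The lower bounds already hold on this subclass.

**Theorem 2.** *For each class in (3), all sufficiently large $n$, and all estimators $\tilde\sigma^2$ and $\tilde G$,*

$$\sup_{\|\mu\|_\infty\le1,\,P\in\mathcal P^+}E|\tilde\sigma^2-\sigma^2(P)|^2\gtrsim r^{-2},\qquad \sup_{\|\mu\|_\infty\le1,\,P\in\mathcal P^+}E\,W_1(\tilde G,G_\mu)\gtrsim r^{-1/2}.$$

In [8], a quadrature with about $\log n/\log\log n$ atoms imitates a Gaussian. For $\mathcal M$ we use only about $(\log n)^{3/4}$ atoms, which permits a larger variance. The quadrature error would then be detectable, so we cancel it by adding finitely many gamma variables to the noise. The constructions are in Appendix B and give the following.

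**Proposition 3.** *For large $n$, there are a centered law $G$ on $[-1,1]$ and $P_0,P_1\in\mathcal P^+$ with these properties. The law $G$ has variance $v\asymp1/r$ and fourth moment $O(v^2)$. Further, $\sigma^2(P_1)-\sigma^2(P_0)\ge v/2$, and*

$$|\log A_G(it)+\psi_{P_0}(it)-\psi_{P_1}(it)|\le n^{-4}\qquad\text{for }|t|\le3\sqrt\ell. \tag{9}$$

*Proof of Theorem 2.* Consider the hypotheses

$$H_0:\ \mu_j\overset{iid}{\sim}G,\ P=P_0,\qquad H_1:\ \mu=0,\ P=P_1. \tag{10}$$

The observations are i.i.d. from $G*P_0$ and $P_1$ respectively, with densities $f_0$ and $f_1$. By (9), the characteristic functions differ by at most $n^{-4}$ for $|t|\le3\sqrt\ell$. Both are bounded by $e^{-t^2/2}$ everywhere. Plancherel's theorem gives $\|f_0-f_1\|_2^2\le n^{-7}$. The Cauchy–Schwarz inequality on $[-n,n]$ and Chebyshev's inequality outside it give $\|f_0-f_1\|_1\lesssim n^{-2}$. The two joint laws are therefore at total variation distance $O(1/n)$.

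The noise variances differ by at least $v/2$, so Le Cam's two-point argument gives the first claim. For the second, Hölder's inequality gives $\int|x|\,dG\gtrsim\sqrt v$. Hence $W_1(G_\mu,\delta_0)=\frac1n\sum_j|\mu_j|\ge c\sqrt v$ with probability $1-O(1/n)$ under $H_0$. The test comparing $W_1(\tilde G,\delta_0)$ with $c\sqrt v/2$ has total error at least $1-O(1/n)$. Under one of the hypotheses, it follows that $W_1(\tilde G,G_\mu)\ge c\sqrt v/2$ with probability at least $1/3$. □

## 4 Denoising with an unknown noise law

Let $\theta_{G,P}(x)$ be the posterior mean under prior $G$ and noise $P$. The oracle of compound decision theory knows $G_\mu$ and $P$ and uses $\theta_{G_\mu,P}$. The regret of an estimator $\hat\mu$ is

$$\operatorname{Reg}(\hat\mu;\mu,P)=\frac1n\sum_{j=1}^nE\Big[(\hat\mu_j-\mu_j)^2-(\theta_{G_\mu,P}(X_j)-\mu_j)^2\Big].$$

For Gaussian noise of known variance, a regret of order $1/n$ up to logarithms is attainable [7]. The oracle can still be matched when the noise law is unknown, at the rate of variance estimation.

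**Theorem 3.** *For each class in (3) and all sufficiently large $n$,*

$$\inf_{\hat\mu}\sup_{\|\mu\|_\infty\le1,\,P\in\mathcal P^+}\operatorname{Reg}(\hat\mu;\mu,P)\asymp r^{-2}.$$

*The rate is attained by $\hat\mu_j=\theta_{\hat G,\hat P}(X_j)$, with the fit of Section 2.3 taken over $\mathcal P^+$.*

The proof is in Appendix C. Unlike (4), this result uses the Gaussian component. We do not determine the regret without it.

# Appendices

Appendices A, B and C contain the remaining proofs for Sections 2, 3 and 4. Appendix D states three classical results and fixes notation. Throughout, $n$ is sufficiently large.

## A Upper bound

### A.1 Zeros of a moment generating function

**Lemma 1.** *Let $B$ be the moment generating function of a law on $[-2,2]$, and let $\zeta$ run over its zeros with multiplicity.*

*(a) If $|\operatorname{Im}z|\le3/4$, then $|B(z)|\ge\cos(3/2)e^{-2|z|}$. For $t>0$, there are at most $Ct$ zeros in $|z|\le t$, and $\sum_{|\zeta|>t}|\zeta|^{-2}\le C/t$.*

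*(b) For $z\ne0$,*

$$\log|B(z)|\ge-8|z|-\sum_{|\zeta|<2|z|}\log\frac{3|z|}{|z-\zeta|}.$$

*(c) For every $\eta>0$,*

$$\sum_{|\operatorname{Im}(1/\zeta)|\le\eta}|\zeta|^{-2}\le C\eta.$$

*Proof.* (a) The first claim follows by taking the real part of $B$. The second follows from Jensen's formula and $|B(z)|\le e^{2|z|}$. The third follows by dyadic summation.

(b) Put $\rho=2|z|$ and

$$b(w)=\prod_{|\zeta|<\rho}\frac{\rho(w-\zeta)}{\rho^2-\bar\zeta w}.$$

The function $2\rho-\log|B/b|$ is harmonic and nonnegative on $|w|<\rho$, and is at most $2\rho$ at the origin. By Harnack's inequality it is at most $6\rho$ at $z$. Each factor of $b(z)$ has modulus at least $|z-\zeta|/(3|z|)$, which gives the claim.

(c) The function $\Lambda=\log B$ is convex on $\mathbb R$ with $|\Lambda'|\le2$, so $\int\Lambda''\le4$. For real $s$, let $Z(s,t)$ count the zeros within distance $t$ of $s$. Apply Jensen's formula on the circle of radius $2t$ about $s$. The bound $|B(z)|\le B(\operatorname{Re}z)$ and convexity give

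$$Z(s,t)\log2\le\frac{\Lambda(s+2t)+\Lambda(s-2t)}2-\Lambda(s)\le t\int_{s-2t}^{s+2t}\Lambda''. \tag{11}$$

Let $a\le1/(100\eta)$ be an integer power of two, and let $M_a$ count the zeros in the sum with $a\le|\zeta|<2a$. These zeros satisfy $|\operatorname{Im}\zeta|\le y:=4\eta a^2\le a/25$. Each is counted by $Z(s,2y)$ whenever $|s-\operatorname{Re}\zeta|\le y$. Integrating (11) gives

$$2yM_a\le\int_{a/2\le|s|\le3a}Z(s,2y)\,ds\le Cy^2\int_{a/4\le|s|\le4a}\Lambda''(s)\,ds.$$

The last regions of integration have bounded overlap as $a$ varies. Hence $\sum_aM_a/a^2\le C\eta$. The remaining zeros have $|\zeta|>1/(100\eta)$ and are covered by (a). □

### A.2 A Wronskian

In the setting of Proposition 2, abbreviate $A_j=A_{G_j}$, $\psi_j=\psi_{P_j}$ and $F_j=F_{G_j,P_j}$. Define

$$B=A_0A_1,\qquad h=\frac{A_0'}{A_0}-\frac{A_1'}{A_1}-\psi',\qquad U=Bh=e^{-\psi_0-\psi_1}(F_0'F_1-F_0F_1').$$

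Lemma 1 applies to $B$. The function $U$ is holomorphic wherever $\psi$ is, and

$$|U(z)|\le(2+|\psi'(z)|)e^{2|z|}. \tag{12}$$

Integrating (7) gives $|F_0(it)-F_1(it)|\le3\sqrt\ell\,n^{-1/3}$ for $|t|\le\sqrt\ell$. We also have $|F_j(it)|\le1$, $|F_j'(it)|\le C$ and $|\psi_j(it)|\le Lt^2/2$. With $T=\sqrt{\ell/(12L)}$, it follows that

$$|U(it)|\le e^{-\ell/5},\qquad |A_0(it)-A_1(it)e^{\psi(it)}|\le e^{-\ell/5}\qquad\text{for }|t|\le T. \tag{13}$$

In the next two subsections, $R=\varepsilon r$ for a small constant $\varepsilon\in(0,1)$. Constants do not depend on $\varepsilon$ until it has been fixed.

### A.3 Completely monotone jumps

Let $\mathcal P=\mathcal M$, so that $R=\varepsilon\ell^{3/4}$.

**Lemma 2.** *For $\operatorname{Im}z\ge1/4$,*

$$\log|U(z)|\le C|z|-c\ell\min(T,|z|)\frac{\operatorname{Im}z}{|z|^2}.$$

*Proof.* For real $u$ we have $|1-uz|\ge\operatorname{Im}z/|z|$. Differentiating (6) therefore gives $|\psi'(z)|\le C|z|^3/(\operatorname{Im}z)^2$. By (12), the function $V(w)=U(w+i/8)$ satisfies $|V(w)|\le Ce^{3|w|}$ on the closed upper half-plane.

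Put $w_0=z-i/8$ and $\tau=\min(T/2,|w_0|)$. By (13), $|V|\le e^{-\ell/5}$ on the slit $[0,i\tau]$. On the upper half-plane minus this slit, let $g(w)=\sqrt{w^2+\tau^2}$ be the root with positive imaginary part, and set

$$\omega(w)=\frac{\operatorname{Im}(w-g(w))}\tau=\frac{\tau\operatorname{Im}(w+g(w))}{|w+g(w)|^2}.$$

This function is harmonic and extends continuously to the boundary. It vanishes on $\mathbb R$ and is at most one on the slit. The second expression shows $\omega\ge0$, so $\operatorname{Im}g\le\operatorname{Im}w$. Since $w$ and $g(w)$ lie in the same closed quadrant, $|w|\le|w+g(w)|\le3|w|$ for $|w|\ge\tau$. Therefore

$$\frac{\tau\operatorname{Im}w}{9|w|^2}\le\omega(w)\le\frac{2\tau\operatorname{Im}w}{|w|^2}\qquad\text{for }|w|\ge\tau.$$

Let $\rho=6|w_0|$ and $\tilde\omega(w)=\omega(w)-2\tau\operatorname{Im}w/\rho^2$. Then $\tilde\omega\le0$ on the boundary of the upper half-disc of radius $\rho$, and $\tilde\omega\le1$ on the slit. The maximum principle on the slit half-disc gives

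$$\log|V(w_0)|+\frac\ell5\,\tilde\omega(w_0)\le C+3\rho.$$

Moreover, $\tilde\omega(w_0)\ge\tau\operatorname{Im}w_0/(18|w_0|^2)$. The claim follows from $|z|/2\le|w_0|\le|z|$ and $\operatorname{Im}w_0\ge\operatorname{Im}z/2$. □

Lemma 2 suggests using a level set of $\operatorname{Im}z/|z|^2$ as a contour. The set $D_\eta=\{z:\operatorname{Im}z>\eta|z|^2\}$ is a disc of diameter $1/\eta$, tangent to $\mathbb R$ at the origin.

**Lemma 3.** *If $\varepsilon$ is small enough, there is $\eta\in[1/R,2/R]$ with the following property. For $y\in\{1/4,3/4\}$ and $\Omega_y=D_\eta\cap\{\operatorname{Im}z>y\}$, we have $B\ne0$ and $|h|\le\exp(-R^{1/4})$ on $\partial\Omega_y$.*

*Proof.* For any $\eta$ in the stated range, points of $\partial\Omega_y$ satisfy $1/4\le|z|\le R$ and $\operatorname{Im}z/|z|^2\ge1/R$. We have $\ell T/R\ge c\varepsilon^{-2}R$. Also $\ell/R\ge\varepsilon^{-2}R^{1/4}$ for large $n$, since $\ell/R\ge\ell^{1/4}$ and $R^{1/4}\le\ell^{3/16}$. Lemma 2 thus gives

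$$\log|U(z)|\le(C-c\varepsilon^{-2})R^{1/4}|z|^{3/4}\qquad\text{on }\partial\Omega_y. \tag{14}$$

To bound $B$ from below, put $\eta_\zeta=-\operatorname{Im}(1/\zeta)$ for each zero $\zeta$ of $B$, and

$$S(\eta)=\sum_{|\zeta|<2R}|\zeta|^{-3/4}\log^+\frac3{|\zeta|\,|\eta-\eta_\zeta|}.$$

The average of the logarithm over $\eta\in[1/R,2/R]$ is at most $2+\log(3R/|\zeta|)$. By Lemma 1(a), the average of $S$ is at most

$$C\sum_{k\ge0}(2^{-k}R)^{1/4}(k+1)\le CR^{1/4}.$$

Fix $\eta$ with $S(\eta)\le CR^{1/4}$. For nonzero $z\in\partial D_\eta$,

$$|z-\zeta|/|z|=|\zeta|\,|1/z-1/\zeta|\ge|\zeta|\,|\eta-\eta_\zeta|.$$

Lemma 1(b) then yields

$$\log|B(z)|\ge-8|z|-(2|z|)^{3/4}S(\eta)\ge-CR^{1/4}|z|^{3/4}.$$

The same lower bound holds on the straight part of $\partial\Omega_y$ by Lemma 1(a). Combine it with (14) and $h=U/B$, and take $\varepsilon$ small. □

*Proof of Proposition 2 for $\mathcal M$.* Fix $\varepsilon$ and $\eta$ as in Lemma 3. List the zeros of $A_0$ with sign $e_\zeta=1$ and those of $A_1$ with sign $e_\zeta=-1$. By Lemma 1(a), the sets $\Omega_{1/4}$, $\Omega_{3/4}$ and $D_\eta$ contain the same zeros. Define

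$$p(z)=\sum_{\zeta\in D_\eta}\frac{e_\zeta}{z-\zeta},\qquad p^*(z)=\overline{p(\bar z)},\qquad \lambda(z)=\sum_{|\operatorname{Im}(1/\zeta)|\le\eta}e_\zeta\Big(\log\Big(1-\frac z\zeta\Big)+\frac z\zeta\Big).$$

The zeros are symmetric under conjugation, so each occurs in exactly one of these three functions. By Lemma 1(c), those occurring in $\lambda$ satisfy $\sum|\zeta|^{-2}\le C/r$. In particular, each has modulus at least $2c\sqrt r$. Hence $\lambda$ is holomorphic on $|z|\le c\sqrt r$ and satisfies the first bound in (8).

Logarithmic differentiation of (5) gives

$$\psi'-\lambda'=A_0'(0)-A_1'(0)+(p-h)+p^*-p(0)-p^*(0). \tag{15}$$

The function $h-p$ is holomorphic near $\overline{\Omega_y}$. By the residue theorem,

$$\frac1{2\pi i}\oint_{\partial\Omega_y}\frac{h(w)}{z-w}\,dw=\begin{cases}p(z)&\text{if }z\notin\overline{\Omega_y},\\(p-h)(z)&\text{if }z\in\Omega_y.\end{cases}$$

The contour has length at most $\pi R$. By Lemma 3, the integral is bounded by $\delta:=2R\exp(-R^{1/4})$ whenever $z$ is at distance at least $1/4$ from the contour. This bounds the terms of (15) at $z=it$, for $0<t\le c\sqrt r$, as follows.

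- Taking $y=3/4$ gives $|p(z)|\le\delta$ for $\operatorname{Im}z\le1/2$. Hence $p^*(it)$, $p(0)$ and $p^*(0)$ are bounded by $\delta$.
- If $t\ge1/2$, taking $y=1/4$ gives $|(p-h)(it)|\le\delta$.
- If $t\le1/2$, then $|h(it)|\le Ce^{-\ell/5}\le\delta$ by (13) and Lemma 1(a). Hence $|(p-h)(it)|\le2\delta$.
- By (7) at $t=0$, we have $|A_0'(0)-A_1'(0)|\le3n^{-1/3}\le\delta$.

Therefore $|\psi'(it)-\lambda'(it)|\le6\delta\le r^{-10}$. The case $t\le0$ follows by conjugation and continuity. □

### A.4 Light-tailed jumps

*Proof of Proposition 2 for $\mathcal I_\alpha$.* Define $\beta\in[1,\infty)$ by $1/\alpha+1/\beta=1$. Young's inequality and (2) give $|\psi'(z)|\le2L|z|e^{|z|^\beta}$. By (12), the entire function $U$ satisfies $|U(z)|\le Ce^{4|z|^\beta}$.

Both cases of (3) satisfy $r^\beta\log(3\max(1,r/T))\le C\ell$. We can therefore choose a constant $c_0>0$ such that $k=\lfloor c_0r^\beta\rfloor$ and $\tau=\min(T,R)$ satisfy

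$$(3R/\tau)^k\le e^{\ell/10}.$$

Put $\rho=(k/4)^{1/\beta}\asymp r$, and take $\varepsilon$ small enough that $3R/\rho\le e^{-2}$.

Let $Q$ be the Taylor polynomial of $U$ of degree $k$. Cauchy's estimate gives $|U(z)-Q(z)|\le Ce^k(|z|/\rho)^k$ for $|z|\le R$. Bound $Q$ on $[-i\tau,i\tau]$ using (13), and apply Lemma 4. For $|z|\le R$ this gives

$$|U(z)|\le(3R/\tau)^k\big(e^{-\ell/5}+Ce^k(\tau/\rho)^k\big)+Ce^k(R/\rho)^k\le e^{-\ell/10}+Ce^{-k}\le Ce^{-cr}.$$

By Lemma 1(a), the average of $\sum_{|\zeta|<2R}\log^+\big(3R/|s-|\zeta||\big)$ over $s\in[R/2,R]$ is at most $CR$. By Lemma 1(b), there is then such an $s$ with $|B|\ge e^{-CR}$ on $|z|=s$. Fix $\varepsilon$ small enough that $|h|\le Ce^{-cr+C\varepsilon r}\le1$ on this circle.

The differential of $\log|A_0|-\log|A_1|-\operatorname{Re}\psi$ is $\operatorname{Re}(h\,dz)$, so this function oscillates by at most $2\pi R$ along the circle. There we also have $\big|\log|A_j|\big|\le CR$, because $|A_j|\le e^R$ and $|A_0A_1|\ge e^{-CR}$. Thus $\operatorname{Re}\psi$ oscillates by at most $CR$. Its mean on the circle is $\psi(0)=0$, so $|\operatorname{Re}\psi|\le CR$ there.

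The Borel–Carathéodory inequality gives $|\psi|\le CR$ on $|z|\le R/4$. Since $\psi(0)=\psi'(0)=0$, the Schwarz lemma gives $|\psi(z)|\le C|z|^2/R$ on this disc. Take $\lambda=\psi$. □

### A.5 Proof of Theorem 1

The losses are bounded, so the case $\alpha=1$ is trivial. In every class, $\int(1+x^2)\,dK\le C$ and $EX_j^4\le C$. Put

$$Y(t)=\frac1n\sum_j\big(X_je^{itX_j}-EX_je^{itX_j}\big).$$

Both $E|Y(0)|$ and $E|Y'(t)|$ are $O(n^{-1/2})$, so $E\sup_{|t|\le\sqrt\ell}|Y(t)|\lesssim\sqrt{\ell/n}$. The event

$$\mathcal E=\{d(G_\mu,P)\le n^{-1/3}\}$$

therefore fails with probability $O(\sqrt\ell\,n^{-1/6})$, which is negligible for both losses. On $\mathcal E$, condition (7) holds for $(G_0,P_0)=(G_\mu,P)$ and $(G_1,P_1)=(\hat G,\hat P)$. Let $\lambda$ be given by Proposition 2, and decrease $c$ so that $c\sqrt r\le T$.

*Variance.* By (2), $\psi'(it)=it(\sigma^2(P_1)-\sigma^2(P_0))+O(t^2)$. Cauchy's estimate and (8) give $|\lambda'(it)|\le C|t|/r$ for $|t|\le c\sqrt r/2$. Taking $t=1/r$ in (8) yields $|\sigma^2(P_1)-\sigma^2(P_0)|\le C/r$.

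*Distribution of the means.* Put $b=2/(c\sqrt r)$ and $q(z)=(e^{\lambda(z)}-1)/z$. By (8), (13) and Cauchy's estimate, for $|t|\le1/b$,

$$A_0(it)-A_1(it)=it\,q(it)A_1(it)+O(r^{-9}),\qquad |q(it)|\le Cb,\qquad |q'(it)|\le Cb^2.$$

Fix a symmetric probability density $\phi$ whose Fourier transform $\chi$ is smooth and supported on $[-1,1]$, and let $\phi_b=b^{-1}\phi(\cdot/b)$. Let $w$ have Fourier transform $\hat w(t)=\chi(bt)q(it)$. The Carlson–Beurling inequality gives

$$\|w\|_1\le C(\|\hat w\|_2\|\hat w'\|_2)^{1/2}\le Cb.$$

In the dual formula for $W_1(G_0,G_1)$, it suffices to use $1$-Lipschitz functions $f$ supported on $[-2,2]$. For such $f$, we have $\|f-f*\phi_b\|_\infty\le Cb$ and $\|\hat f\|_\infty\le C$. Fourier inversion gives

$$\int f*\phi_b\,d(G_0-G_1)=\int f'*w\,dG_1+O(r^{-9}/b)=O(b).$$

Hence $W_1(G_0,G_1)\le Cb\lesssim r^{-1/2}$. □

## B Lower bound

### B.1 Proof of Proposition 3 for $\mathcal M$

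Let $k=\lceil30\ell^{3/4}\rceil$ and $v=1/(4k)$, and let $G$ be the quadrature of Lemma 6. It is centered, with variance $v$ and fourth moment $3v^2$.

The entire function $A_G(z)e^{-vz^2/2}-1$ vanishes to order at least $2k$ at zero and is bounded by $e^{2k}$ on $|z|=k$. By the Schwarz lemma, it is bounded by $e^{-2k}$ on $|z|\le\rho:=k/e^2$. On this disc,

$$\log A_G(z)=\frac{vz^2}2+\sum_{j\ge0}g_jz^{j+2},\qquad g_0=0,\qquad |g_j|\le2e^{-2k}\rho^{-j-2}, \tag{16}$$

with real coefficients $g_j$.

Set $b=1/(6\sqrt\ell)$ and $m=\lceil8\ell\rceil$. For a finitely supported signed measure $\omega$ on $[-b,b]$, define

$$\Psi_\omega(z)=\int\frac{-\log(1-uz)-uz}{u^2}\,\omega(du)=\sum_{j\ge0}\frac{z^{j+2}}{j+2}\int u^j\,\omega(du), \tag{17}$$

where the series converges for $b|z|<1$. If $\omega$ is positive, $\Psi_\omega$ is the exponent of a sum of independent centered gamma variables with signed scales $u$. The atom at zero contributes a Gaussian. This law has completely monotone jumps, variance $\omega(\mathbb R)$, and fourth cumulant $6\int u^2d\omega$.

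We match the coefficients of (16) and (17). On real polynomials $p(u)=\sum_{j\le m}p_ju^j$, define

$$\Phi(p)=\sum_{j\le m}(j+2)g_jp_j.$$

Suppose $|p|\le1$ on $[-b,b]$. Lemma 4 and Cauchy's estimate on the circle of radius $2/\rho$ give $|p_j|\le(\rho/2)^je^{2m/(b\rho)}$. Since $2m/(b\rho)\le800\ell^{3/2}/k\le k$, we obtain

$$|\Phi(p)|\le2e^{-k}\sum_{j\ge0}(j+2)2^{-j}=12e^{-k}.$$

Lemma 5 supplies a finitely supported signed measure $\kappa$ on $[-b,b]$ with total variation at most $12e^{-k}$ and $\int u^jd\kappa=(j+2)g_j$ for $0\le j\le m$.

Let $P_0$ and $P_1$ correspond through (17) to the positive measures

$$\omega_0=\delta_0+\kappa^-,\qquad \omega_1=(1+v)\delta_0+\kappa^+.$$

Their fourth moments are $3+o(1)$, so both belong to $\mathcal M^+$. Since $\kappa(\mathbb R)=2g_0=0$, their variances differ by $v$. For $|t|\le3\sqrt\ell$, we have $|t|\le\rho/2$ and $b|t|\le1/2$. The left side of (9) contains only the terms $j>m$ of (16) and of $\Psi_\kappa$. It is therefore at most $C\ell\,2^{-m}\le n^{-4}$. □

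### B.2 Proof of Proposition 3 for $\mathcal I_\alpha$

Let $q=e^{-2}$ and $S\sim\operatorname{Binomial}(k,q/(1+q))$, where $k\asymp r$ is chosen below. Let $G$ be the law of $(S-ES)/k$. It is supported on $[-1,1]$, with variance $v\asymp1/k$ and fourth moment $O(v^2)$. Expanding $k\log(1+qe^{z/k})$ shows that $\log A_G$ has the form (2) with the signed measure

$$\kappa=\frac1k\sum_{j\ge1}(-1)^{j-1}jq^j\delta_{j/k}.$$

This measure satisfies $\kappa(\mathbb R)=v$ and $\int e^{k|x|}d|\kappa|\le1$.

We approximate $\kappa$ by a signed measure $\tilde\kappa$, and give $P_0$ and $P_1$ the Kolmogorov measures $\delta_0+\tilde\kappa^-$ and $\delta_0+\tilde\kappa^+$. Then $\sigma^2(P_1)-\sigma^2(P_0)=\tilde\kappa(\mathbb R)$. Differentiating (2) twice shows that the left side of (9) is at most

$$\frac{9\ell}2\sup_{|t|\le3\sqrt\ell}\Big|\int e^{itx}\,d(\kappa-\tilde\kappa)\Big|. \tag{18}$$

**Case 1: $\alpha=1$.** Take $k=1$ and $\tilde\kappa=\kappa$. Both laws belong to $\mathcal I_1^+$, and (18) vanishes.

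For $\alpha>1$, let $1/\alpha+1/\beta=1$ and $b=k^{\beta-1}$. If $\alpha$ is finite, then $|x|^\alpha\le k|x|$ on $[-b,b]$. If $\alpha=\infty$, then $b=1$. Consequently $P_0,P_1\in\mathcal I_\alpha^+$ whenever $\tilde\kappa$ is supported on $[-b,b]$ and $\int e^{k|x|}d|\tilde\kappa|\le2$.

**Case 2: $1<\alpha\le2$.** Take $k=\lceil(5\ell)^{1/\beta}\rceil$, and let $\tilde\kappa$ be the restriction of $\kappa$ to $[-b,b]$. The discarded part has total variation at most $e^{-kb}\le n^{-5}$. Hence (18) is at most $n^{-4}$, and $\tilde\kappa(\mathbb R)\ge v/2$.

**Case 3: $2<\alpha\le\infty$.** Take $k=\lceil C_0r\rceil$ and $m=\lfloor kb/4\rfloor$. Let $p$ have degree at most $m$, with $|p|\le1$ on $[-b/2,b/2]$. By Lemma 4,

$$\int_{x>b}|p|\,d|\kappa|\le\sup_{x\ge b}(6x/b)^me^{-kx}=6^me^{-kb}\le e^{-kb/2}.$$

By Lemma 5, the part of $\kappa$ on $(b,\infty)$ can be replaced by a signed measure on $[-b/2,b/2]$ of total variation at most $e^{-kb/2}$, without changing the moments of orders $0,\dots,m$. Call the result $\tilde\kappa$. It satisfies $\int e^{k|x|}d|\tilde\kappa|\le2$ and $\tilde\kappa(\mathbb R)=v$.

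The function $\int e^{zx}d(\kappa-\tilde\kappa)$ is bounded by $3$ on $|z|\le k$ and vanishes to order at least $m+1$ at zero. By the Schwarz lemma, (18) is at most $14\ell(3\sqrt\ell/k)^{m+1}$. Since $\beta<2$, we have $\log(k/(3\sqrt\ell))\ge c\log\ell$. Also $m+1\ge C_0^\beta\ell/(4\log\ell)$. A sufficiently large constant $C_0$ gives (9). □

## C Proof of Theorem 3

*Lower bound.* Projecting onto $[-1,1]$ does not increase the risk, so assume $|\hat\mu_j|\le1$. Let $\mathcal R$ be the maximal regret of $\hat\mu$. Use the hypotheses (10), and put $\theta=\theta_{G,P_0}$.

Under $H_1$ the oracle has zero risk, so $\frac1n\sum_jE_1\hat\mu_j^2\le\mathcal R$. The total variation bound from Section 3 gives $\frac1n\sum_jE_0\hat\mu_j^2\le\mathcal R+O(1/n)$.

Under $H_0$, the oracle's risk is at most that of the rule $\theta$, for every realization of $\mu$. Since $\theta(X_j)$ is the posterior mean of $\mu_j$ given all the data, averaging over $\mu$ gives

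$$\frac1n\sum_jE_0(\hat\mu_j-\theta(X_j))^2\le\mathcal R.$$

Finally, $E_0[X_1\theta(X_1)]=v$. The Cauchy–Schwarz inequality yields

$$\frac{v^2}{v+L}\le E_0\theta(X_1)^2\le4\mathcal R+O(1/n),$$

so $\mathcal R\gtrsim r^{-2}$.

*Upper bound.* The case $\alpha=1$ is trivial. Otherwise, use the event $\mathcal E$ and the notation of Appendix A.5, with the fit taken over $\mathcal P^+$. Let $f_0,f_1$ be the true and fitted marginal densities, and let $\theta_0,\theta_1$ be the corresponding posterior means.

Work on $\mathcal E$. Since $|F_0(it)|,|F_1(it)|\le e^{-t^2/2}$, condition (7) implies

$$\int(1+|t|)\,|F_1(it)-F_0(it)|\,dt\le n^{-1/4}. \tag{19}$$

Write $\lambda'(z)=\sum_{l\ge1}a_l(-z)^l$. By (8) and Cauchy's estimate, $|a_l|\le C(l+1)(c\sqrt r)^{-l-1}$. Thus $|a_l|\lesssim1/r$ for $l\le10$. Use (8) for $|t|\le c\sqrt r/2$ and $|\psi'(it)|\le2L|t|$ elsewhere to obtain

$$\int\Big|\psi'(it)-\sum_{l=1}^{10}a_l(-it)^l\Big|e^{-t^2/2}\,dt\lesssim r^{-6}. \tag{20}$$

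For imaginary $z$, we have $\int e^{zx}(x-\theta_0(x))f_0(x)\,dx=\psi_0'(z)F_0(z)$, and likewise for the fitted pair. Moreover,

$$\psi_1'F_1-\psi_0'F_0=\psi'F_0+\psi_1'(F_1-F_0).$$

Fourier inversion, (19) and (20) give

$$(\theta_0(x)-\theta_1(x))f_0(x)=\sum_{l=1}^{10}a_lf_0^{(l)}(x)+O\big(r^{-6}+(1+|x|)n^{-1/4}\big). \tag{21}$$

Define the deterministic set $J=\{x:|x|\le r,\ f_0(x)\ge r^{-3}\}$ and the deterministic functions $s_l=\mathbb 1_Jf_0^{(l)}/f_0$. Chebyshev's inequality gives $\int_{J^c}f_0\lesssim r^{-2}$. Since $f_0$ has a standard normal convolution factor, $f_0^{(l)}/f_0$ is, up to sign, a conditional expectation of the $l$th Hermite polynomial of that factor. Hence $\int s_l^2f_0\le l!$. By (21) and $|\theta_0|,|\theta_1|\le1$,

$$\Big|\theta_0-\theta_1-\sum_{l=1}^{10}a_ls_l\Big|\le Cr^{-3}+2\cdot\mathbb 1_{J^c}.$$

Expanding the squares, the average excess loss of $\theta_1$ over $\theta_0$ on $\mathcal E$ is at most a constant times

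$$\frac1{r^2}\sum_{l=1}^{10}\frac1n\sum_js_l(X_j)^2+\frac1r\sum_{l=1}^{10}\Big|\frac1n\sum_js_l(X_j)(\theta_0(X_j)-\mu_j)\Big|+\frac1{r^3}+\frac1n\sum_j\mathbb 1_{J^c}(X_j).$$

This bound does not involve the fit. Each average inside the absolute value has mean zero, because $\theta_0$ is the posterior mean under $G_\mu$. Its variance is at most $4\,l!/n$. The expectation of the display is therefore $O(r^{-2})$. Off $\mathcal E$ the excess loss is at most $4$, and its contribution is negligible. □

## D Auxiliary results and notation

**Lemma 4** (Bernstein's growth inequality; see [15]). *Let $p$ be a complex polynomial of degree at most $m$ with $|p|\le1$ on $[-b,b]$. For all $z\in\mathbb C$,*

$$|p(z)|\le\Big(|z|/b+\sqrt{1+|z|^2/b^2}\Big)^m.$$

*The right side is at most $e^{m|z|/b}$, and is at most $(3|z|/b)^m$ when $|z|\ge b$.*

**Lemma 5** (Hahn–Banach and Carathéodory). *Let $I$ be a compact interval. Let $\Phi$ be a linear functional on real polynomials of degree at most $m$ with $|\Phi(p)|\le M\sup_I|p|$. Then $\Phi$ is integration against a finitely supported signed measure on $I$ of total variation at most $M$.*

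**Lemma 6** (Gaussian quadrature; see [8, Proposition 9 and Lemmas 6 and 8]). *The $k$-point Gaussian quadrature of $N(0,1/(4k))$ is a probability measure on $[-1,1]$ with the same first $2k-1$ moments as $N(0,1/(4k))$.*

The positive constants $c$ and $C$ may change between occurrences and depend only on $L$ and $\alpha$. The same holds for the constants implicit in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, and for the threshold in "sufficiently large $n$". For a signed measure, $\kappa=\kappa^+-\kappa^-$ is its Jordan decomposition and $|\kappa|=\kappa^++\kappa^-$. The Fourier transform of a function is $\hat f(t)=\int f(x)e^{-itx}dx$, and $\log^+=\max(\log,0)$. Logarithms of characteristic functions are the continuous branches vanishing at zero. For functions on $i\mathbb R$, a prime denotes differentiation with respect to $z=it$.
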